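# A One-Vector Proof That 0,1-Matrices With the Restricted Isometry Property Need Many Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chandar proved that an $m \times n$ matrix of zeros and ones satisfying the Restricted Isometry Property (RIP) with sparsity $k$ and distortion $D$ has $m \ge \min\{k^2/D^4,\, n/D^2\}$. This note derives the same bound, constants included, from one chain of inequalities about one sum of columns. No auxiliary lemma is needed. The chain also improves the term $k^2/D^4$ by a factor that tends to 4 as $k/D^2$ grows.

## 1 Introduction

In compressive sensing, a signal $x \in \mathbb{R}^n$ is observed through $m \ll n$ linear measurements $Ax$. The signal is assumed to be *$k$-sparse*, meaning that at most $k$ of its entries are nonzero. A standard way to guarantee recovery is to require that $A$ nearly preserve the lengths of sparse vectors [CT05]. We work with the scale-invariant form of this condition used in [Cha08]. Throughout, $m$, $n$ and $k$ are positive integers.

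**Definition 1.** *An $m \times n$ matrix $A$ satisfies $(k,D)$-RIP if, for some $c > 0$, every $k$-sparse $x \in \mathbb{R}^n$ obeys*

$$c\|Ax\|_2 \le \|x\|_2 \le cD\|Ax\|_2 .$$

For constant $D>1$, random matrices meet this condition with $O(k\log(n/k))$ rows. DeVore's explicit $0,1$-matrices [DeV07] use on the order of $k^2$ rows or more, and Chandar [Cha08] showed that this is unavoidable for $0,1$-matrices unless $m \ge n/D^2$. Explicit matrices that beat the quadratic bound [BDFKK11, KM26] must therefore use other entries.

Later work carried the lower bound in other directions. As described in [AGR15], Chandar's thesis [Cha10] treats matrices with nonnegative entries. For small distortion and suitable parameters, [AGMS14] strengthens the nonnegative bound asymptotically, using a longer argument built on [NN13]. Testing a matrix on columns that share rows also gives lower bounds on column sparsity [Cha10, NN13], and [AGR15] extends Chandar's argument to other norms. Our concern is the original bound, for every $D$ and with its exact constants.

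The closest earlier proof is the one in [Cha08]. It starts with a lemma that bounds the density of the lightest column, by applying the Cauchy-Schwarz inequality to a sum of $k$ columns. It then bounds that density a second way, by counting. Finally, it tests the matrix on another sum of columns, all meeting the heaviest row, and substitutes one density bound or the other into the result.

The heaviest row, the count of ones and the use of Cauchy-Schwarz all come from that proof. What we add is the observation that the density never has to be bounded. Any sum $y$ of at most $k$ distinct columns satisfies

$$\|y\|_2^2 \le D^2\|y\|_1 ,$$

an inequality in which neither the density nor the scale $c$ appears. By itself it forces every entry of $y$ to be at most $D^2\sqrt m$. This removes the lemma, its separate test vector and the substitutions.

## 2 One Sum of Columns Is Enough

We begin with Chandar's theorem.

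**Theorem 1** ([Cha08])**.** *If an $m \times n$ $0,1$-matrix $A$ satisfies $(k,D)$-RIP, then*

$$m \ge \min\left\{\frac{k^2}{D^4},\ \frac{n}{D^2}\right\}.$$

*Proof.* With $a = (cD)^{-2}$, the RIP says that $a\|x\|_2^2 \le \|Ax\|_2^2 \le D^2a\|x\|_2^2$ for $k$-sparse $x$. Taking $x$ to be a basis vector shows that each column has at least $a$ ones, so some row has $r \ge an/m$ ones. Let $y$ be the sum of $s = \min\{r,k\}$ distinct columns that have a 1 in this row. Then

$$s^2 \;\le\; \|y\|_2^2 \;\le\; D^2as \;\le\; D^2\|y\|_1 \;\le\; D^2\sqrt m\,\|y\|_2 . \tag{1}$$

The four steps hold, in order, because $y$ has an entry equal to $s$, by the RIP, because each of the $s$ columns has at least $a$ ones, and by Cauchy-Schwarz.

From (1) we read off $s \le D^2a$ and $s \le \|y\|_2 \le D^2\sqrt m$. If $s = r$, the first gives $m \ge n/D^2$. If $s = k$, the second gives $m \ge k^2/D^4$. □

That is the whole proof. Completing the square in place of the last step of (1) gives a better constant for the same effort.

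**Theorem 2.** *If an $m \times n$ $0,1$-matrix $A$ satisfies $(k,D)$-RIP, then*

$$m \ge \frac{n}{D^2} \qquad\text{or}\qquad \sqrt m \ge \frac{2k}{D^2} - 1 .$$

*Proof.* Choose $r$, $s$ and $y$ as above. If $s = r$, we have already seen that $m \ge n/D^2$, so suppose $s = k$. Then $y$ is a nonnegative vector with an entry equal to $k$, and (1) gives

$$(2k - D^2)^2 \le \sum_{i=1}^m (2y_i - D^2)^2 = 4\left(\|y\|_2^2 - D^2\|y\|_1\right) + mD^4 \le mD^4 .$$

Hence $2k - D^2 \le D^2\sqrt m$. □

Since $2\sqrt m \ge \sqrt m + 1$, Theorem 2 implies Theorem 1.

## 3 Conclusion

Both terms in Chandar's bound come from the single chain (1). The term $n/D^2$ arises when the chosen columns account for all the ones in their common row, and the term $k^2/D^4$ arises when there are $k$ of them. The argument needs the lower RIP estimate only for basis vectors, and the upper estimate only for one $0,1$-vector.

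The exponent of $k$ cannot be raised: as noted in [Cha08], DeVore's matrices match the bound up to a constant factor when $D>1$ is constant and $k$ is of order $n^\alpha$ for a fixed $0 < \alpha < 1/2$. We do not claim that the constant in Theorem 2 is optimal.

## References

[AGMS14] Z. Allen-Zhu, R. Gelashvili, S. Micali, and N. Shavit. Johnson-Lindenstrauss compression with neuroscience-based constraints. arXiv:1411.5383, 2014.

[AGR15] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn. Restricted isometry property for general $p$-norms. In *Symposium on Computational Geometry*, 2015. arXiv:1407.2178.

[BDFKK11] J. Bourgain, S. J. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova. Explicit constructions of RIP matrices and related problems. *Duke Mathematical Journal*, 159(1):145–185, 2011.

[CT05] E. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12):4203–4215, 2005.

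[Cha08] V. Chandar. A negative result concerning explicit matrices with the restricted isometry property. Manuscript, March 2008.

[Cha10] V. Chandar. *Sparse Graph Codes for Compression, Sensing, and Secrecy*. PhD thesis, MIT, 2010.

[DeV07] R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23:918–925, 2007.

[KM26] C. Kümmerle and D. G. Mixon. Explicit restricted isometries with $k = m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

[NN13] J. Nelson and H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. In *ACM Symposium on Theory of Computing*, 2013. arXiv:1211.0995.
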